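\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Error Bounds for Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws for outer-product memories rest on a theorem of Cabannes, Dohmatob and Bietti, which bounds the error of a weighted memory with random embeddings from above and from below.
We prove this theorem in about a page, using only Gaussian integrals and the inequalities of Jensen and Markov.
Both bounds come from one formula for the variance of a rescaled score difference, which replaces the analysis of quasi-orthogonal embeddings.
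The proof also removes a logarithmic factor from the upper bound, improves the constant in the lower bound, and needs no relation between the dimension and the number of classes.
\end{abstract}

\section{Introduction}

Some weight matrices of a transformer behave like sums of outer products, each of which records an association between two tokens \citep{bietti}.
These records interfere with one another, so the embedding dimension limits what can be recalled.
\citet[Theorem~1]{cdb} quantified this limit for random embeddings, arbitrary associations and arbitrary storage weights.
Their scaling laws in the model size are derived from that result.

The original proof passes through the event that all output embeddings are nearly orthogonal, and follows the defect of orthogonality through both bounds.
We show that this detour can be avoided. The paper makes two contributions:
\begin{itemize}
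\item We give a short, self-contained proof of both halves of the theorem, with its constants or better ones. The whole argument is in Appendices~\ref{app:dec}--\ref{app:avg}.
\item As a complement, we show that both noise terms of the upper bound also appear in a lower bound.
\end{itemize}

\paragraph{Related work.}
Outer-product memories go back at least to \citet{kohonen}, and splitting a recall into signal and crosstalk is the classical way to study capacity \citep[e.g.,][]{mceliece}.
The closest work is \citet{cdb}, which contains the only earlier proof of the theorem that we know of.
From it we keep two ideas: the crosstalk is Gaussian given the query and the output embeddings, and the competing classes can be handled by a union bound.
For linear memories of one-to-one associations, \citet{nichani} proved a capacity of order $d^2$ up to logarithms, and sharp asymptotics were later obtained by \citet{barnfield}, \citet{giorlandino} and \citet{lee}.
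Those results do not cover arbitrary weights and class sizes.
The tools in our upper bound have precedents.
\citet[Section~3.1.3]{thomas} control a sum of crosstalk terms in place of every pairwise overlap, and \citet[Section~2.2]{barnfield} condition on two embeddings so that the moment generating function of a score factorizes.
The comparison \eqref{eq:sphere} between spherical and Gaussian vectors is folklore.
What we add is the rescaling \eqref{eq:v}, and the direct passage from it to both bounds.

\section{Model and Notation}

\paragraph{The associations.}
Inputs $x\in[N]$ follow an arbitrary distribution $p$, and a map $f_*:[N]\to[M]$ gives their classes.
Each input has an embedding $e_x\sim\cN(0,I_d)$, and each class has an unembedding $u_y$ uniform on the unit sphere of $\R^d$.
All these vectors are independent. Throughout, $M\geq2$ and $d\geq2$.

\paragraph{The memory, and its error.}
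Weights $q:[N]\to\R$ define a matrix, a predictor and an error,
\[
W_q=\sum_{x\in[N]}q(x)\,u_{f_*(x)}e_x^\top,\qquad
f_q(x)=\operatorname*{arg\,max}_{y\in[M]}u_y^\top W_qe_x,\qquad
\cE(f_q)=p(\{x\mid f_q(x)\neq f_*(x)\}).
\]
We exclude $q\equiv0$, for which all scores vanish and the predictor is undefined.
The proofs hold for any rule that breaks ties.

\paragraph{How large is the interference?}
It is measured by the load of the heaviest class and by the total load, which we combine in a noise level $V$:
\[
Q_\infty=\max_{y\in[M]}\sum_{x:\,f_*(x)=y}q(x)^2,\qquad
\|q\|_2^2=\sum_{x\in[N]}q(x)^2,\qquad
V=Q_\infty+\frac{4\|q\|_2^2}{d}.
\]

\section{Error bounds with random embeddings}

\subsection{Upper and lower bounds}

We write $a_+=\max(a,0)$ and $c_\gamma=\log(M)+\gamma\log(d)$.

\begin{theorem}[Finite memory; Cabannes, Dohmatob and Bietti]
\label{thm:main}
For all $p$, $f_*$ and $q$ as above,
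\begin{align}
\E_{e,u}[\cE(f_q)]&\leq\inf_{\gamma>0}\Big[2d^{-\gamma}
+p\Big(\Big\{x\;\Big|\;d\,q(x)_+^2\leq16c_\gamma\Big(Q_\infty+\frac{8c_\gamma\|q\|_2^2}{d}\Big)\Big\}\Big)\Big],
\label{eq:upper}\\
\E_{e,u}[\cE(f_q)]&\geq\frac1{20}\,p\big(\{x\mid3(d+1)q(x)^2\leq Q_\infty\}\big).
\label{eq:lower}
\end{align}
\end{theorem}

The original statement also assumes $M\geq4$ and $d>8\log(M)$, which we do not need.
It has $q(x)^2$ where \eqref{eq:upper} has $q(x)_+^2$.
The two agree for nonnegative weights, which are those of the model and of all the storage schemes in \citet{cdb}.
For signed weights the positive part is a necessary correction.
Indeed, if $N=1$ and $q(1)=-1$, the correct class has the lowest score and the error is one, while the uncorrected bound would be at most $2/d$ for large $d$.

Theorem~\ref{thm:main} follows by averaging a sharper statement about each input.

\begin{proposition}[Error at a single input]
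\label{prop:one}
For every $x\in[N]$,
\begin{align}
\Pbb(f_q(x)\neq f_*(x))&\leq2M\exp\Big(-\frac{d\,q(x)_+^2}{16V}\Big),
\label{eq:one-upper}\\
\Pbb(f_q(x)\neq f_*(x))&\geq\frac14\qquad\text{if}\quad3(d+1)q(x)^2\leq Q_\infty.
\label{eq:one-lower}
\end{align}
\end{proposition}

In particular, the factor $8c_\gamma$ in \eqref{eq:upper} can be lowered to $4$, and the constant $1/20$ in \eqref{eq:lower} can be raised to $1/4$.

\paragraph{Why is the proof short?}
Let $u_*$ be the unembedding of the correct class.
A competitor $y$ wins or loses according to the sign of $\langle u_*-u_y,W_qe_x\rangle$, so we are free to rescale $u_*-u_y$. We choose
\begin{equation}
\label{eq:v}
v_y=\frac{u_*-u_y}{1-\langle u_*,u_y\rangle},\qquad\text{for which}\qquad
\langle v_y,u_*\rangle=1,\quad\langle v_y,u_y\rangle=-1,\quad
\|v_y\|^2=\frac{2}{1-\langle u_*,u_y\rangle}.
\end{equation}
Along $v_y$, the signal and the noise from these two classes are exactly what they would be for orthonormal unembeddings.
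Every other class adds one term to the noise variance.
These terms are nonnegative, so dropping them gives the lower bound.
They are independent given $u_*$ and $u_y$, so one Chernoff bound gives the upper bound.

For comparison, \citet[Appendices~A.2--A.4]{cdb} first bound the error for fixed unembeddings.
They estimate volumes of spherical caps to show that all $\binom M2$ overlaps are likely to be at most some $\eta$.
They then bound the signal-to-noise ratio from both sides in terms of $\eta$, account for the exceptional event in each bound, and choose $\eta$ separately for each.
Our proof has no such parameter.
The upper bound asks only that $\langle u_*,u_y\rangle\leq1/2$ for the pair being compared, and the lower bound holds for any fixed distinct unit vectors $(u_y)$.

\subsection{Sharpness of the noise level}

The total load is absent from \eqref{eq:lower}.
\citet[Appendix~A.4]{cdb} expected a term $\eta^2\|q\|_2^2$ to appear in a finer lower bound.
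The next result, which is not used for Theorem~\ref{thm:main}, confirms this up to the logarithm contained in $\eta^2$.

\begin{proposition}[Both noise terms matter]
\label{prop:sharp}
If $26\,d\,q(x)^2\leq V$, then $\Pbb(f_q(x)\neq f_*(x))\geq1/8$.
\end{proposition}

For nonnegative weights, recall is therefore governed by the single ratio $d\,q(x)^2/V$.
It fails with constant probability when the ratio is below $1/26$, and with probability at most $2d^{-\gamma}$ when the ratio is above $16c_\gamma$.

\section{Conclusion}

Once score differences are suitably rescaled, the two error bounds for a weighted outer-product memory follow from the same variance formula.
The upper and lower cut-offs obtained in this way differ by one logarithmic factor.
Locating the cut-off more precisely would require taking into account how many classes carry a load close to $Q_\infty$.

\appendix

\section{Proofs}

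\subsection{Signal and noise at one input}
\label{app:dec}

Fix $x$, and write $y_*=f_*(x)$, $u_*=u_{y_*}$ and $R=\|e_x\|$.
Grouping the other inputs by class gives
\[
\frac{W_qe_x}{R}=q(x)R\,u_*-\sum_{z\in[M]}\xi_zu_z,\qquad
\xi_z=-\sum_{x'\neq x:\,f_*(x')=z}q(x')\Big\langle e_{x'},\frac{e_x}{R}\Big\rangle.
\]
Given $e_x$, the $\xi_z$ are independent centered Gaussians with variances $\sigma_z^2=\sum_{x'\neq x:\,f_*(x')=z}q(x')^2\leq Q_\infty$.
This law does not depend on $e_x$, so $R$, $\xi$ and $u$ are independent.

For $y\neq y_*$, take the inner product with the vector $v_y$ of \eqref{eq:v}, which is almost surely well defined.
The score of $y_*$ minus that of $y$ is then a positive multiple of
\[
q(x)R-Z_y,\qquad\text{where}\qquad Z_y=\sum_{z\in[M]}\xi_z\langle v_y,u_z\rangle.
\]
Given $u$, the noise $Z_y$ is independent of $R$ and has law $\cN(0,S_y)$, with
\begin{equation}
\label{eq:variance}
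S_y=\sigma_{y_*}^2+\sigma_y^2+\sum_{z\notin\{y_*,y\}}\sigma_z^2\langle v_y,u_z\rangle^2.
\end{equation}

\subsection{One input - Proof of Proposition~\ref{prop:one}}

\paragraph{Upper bound.}
A vector $G\sim\cN(0,I_d)$ has a uniform direction $\theta$, independent of its norm, so $\langle w,\theta\rangle^2=\E[\langle w,G\rangle^2/d\mid\theta]$.
For $\|w\|^2\leq d/4$, Jensen's inequality and $(1-a)^{-1}\leq e^{2a}$ on $[0,1/2]$ give
\begin{equation}
\label{eq:sphere}
\E\,e^{\langle w,\theta\rangle^2}\leq\E\,e^{\langle w,G\rangle^2/d}
=\big(1-2\|w\|^2/d\big)^{-1/2}\leq e^{2\|w\|^2/d}.
\end{equation}

We may assume $q(x)>0$. Set $\lambda=q(x)\sqrt d/(4V)$ and $s=\lambda^2V=d\,q(x)^2/(16V)$.
Since $q(x)^2\leq V$, we have $s\leq d/16$.
Condition on $u_*$ and $u_y$ with $\langle u_*,u_y\rangle\leq1/2$, so that $\|v_y\|^2\leq4$.
The terms of \eqref{eq:variance} are now independent, and \eqref{eq:sphere} applies to each $w=\lambda\sigma_zv_y/\sqrt2$, because $\|w\|^2\leq2\lambda^2\sigma_z^2\leq2s\leq d/4$.
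Hence
\[
\E[e^{\lambda Z_y}\mid u_*,u_y]=\E[e^{\lambda^2S_y/2}\mid u_*,u_y]
\leq\exp\Big(\lambda^2Q_\infty+\frac{4\lambda^2}{d}\sum_z\sigma_z^2\Big)\leq e^{s}.
\]
By Markov's inequality, $Z_y\geq q(x)\sqrt d/2=2s/\lambda$ has conditional probability at most $e^{-s}$.

Markov's inequality also gives
\[
\Pbb\big(R<\sqrt d/2\big)\leq e^{d/8}\,\E\,e^{-R^2/2}=e^{d/8}2^{-d/2}\leq e^{-s},\qquad
\Pbb\big(\langle u_*,u_y\rangle>\tfrac12\big)\leq\tfrac12e^{1/2-d/16}\leq e^{-s},
\]
where the second estimate uses symmetry and \eqref{eq:sphere} with $w=\sqrt d\,u_*/2$.
An error requires $R<\sqrt d/2$, or else $Z_y\geq q(x)\sqrt d/2$ for some $y\neq y_*$.
Its probability is thus at most $e^{-s}+(M-1)\cdot2e^{-s}\leq2Me^{-s}$, which is \eqref{eq:one-upper}.

\paragraph{Lower bound.}
The density of $\cN(0,S_y)$ is at most $(2\pi S_y)^{-1/2}$, and $\E R\leq\sqrt d$.
Whenever $S_y>3d\,q(x)^2$, it follows that
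\begin{equation}
\label{eq:anti}
\Pbb(f_q(x)\neq y_*\mid u)\geq\Pbb(Z_y>q(x)R\mid u)
\geq\frac12-\frac{|q(x)|\sqrt d}{\sqrt{2\pi S_y}}\geq\frac12-\frac1{\sqrt{6\pi}}>\frac14.
\end{equation}
Take the class $y\neq y_*$ with the largest $\sigma_y$.
By \eqref{eq:variance}, $S_y\geq\max_z\sigma_z^2\geq Q_\infty-q(x)^2$.
As $Q_\infty>0$, this exceeds $3d\,q(x)^2$ when $3(d+1)q(x)^2\leq Q_\infty$, which proves \eqref{eq:one-lower}. \qed

\subsection{Averaging - Proof of Theorem~\ref{thm:main}}
\label{app:avg}

We have $\E_{e,u}[\cE(f_q)]=\sum_xp(x)\Pbb(f_q(x)\neq f_*(x))$, so \eqref{eq:one-lower} gives \eqref{eq:lower}.
Since $8c_\gamma\geq8\log2>4$, an input outside the set in \eqref{eq:upper} satisfies $d\,q(x)_+^2>16c_\gamma V$.
By \eqref{eq:one-upper}, its error probability is at most $2Me^{-c_\gamma}=2d^{-\gamma}$.
Bounding the other error probabilities by one gives \eqref{eq:upper}. \qed

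\subsection{Sharpness - Proof of Proposition~\ref{prop:sharp}}

Take again the class $y\neq y_*$ with the largest $\sigma_y$, and condition on $u_*$ and $u_y$.
With sums running over $z\notin\{y_*,y\}$, set
\[
A=\sigma_{y_*}^2+\sigma_y^2,\qquad B=\frac1d\sum_z\sigma_z^2,\qquad
S=A+\sum_z\sigma_z^2\Big\langle\frac{v_y}{\|v_y\|},u_z\Big\rangle^2.
\]
We have $Q_\infty\leq q(x)^2+A$ and $\|q\|_2^2=q(x)^2+A+dB$, so $V\leq4(q(x)^2+A+B)$ because $d\geq2$.
Together with $V>0$ and $V\geq26\,d\,q(x)^2$, this shows that $A+B$ is positive and at least $6d\,q(x)^2$.

The squared inner products in $S$ are independent, with mean $1/d$ and variance $\frac{3}{d(d+2)}-\frac1{d^2}\leq\frac2{d^2}$.
Since every $\sigma_z^2$ is at most $A$,
\[
\E S=A+B,\qquad\operatorname{Var}(S)\leq\frac{2AB}{d}\leq\frac{(A+B)^2}{4}.
\]
Cantelli's inequality states that $\Pbb(S\leq\E S-a)\leq\operatorname{Var}(S)/(\operatorname{Var}(S)+a^2)$ for $a>0$.
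It shows that $S>(A+B)/2\geq3d\,q(x)^2$ with probability at least $1/2$.
Finally $S_y\geq S$ because $\|v_y\|\geq1$, so \eqref{eq:anti} gives an error probability of at least $\frac12\cdot\frac14=\frac18$. \qed

\end{document}
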